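# Towards Unremovable Neural Network Watermarks: Removal versus Training from Scratch

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper proves that a deep neural network (DNN) can carry a watermark whose removal needs nearly as much data as training from scratch. The thief may fine-tune, overwrite or distill the stolen network with unlimited computation. Specifically, consider a depth-$L$ ReLU network with a Gaussian weight prior. We prove that if a thief with $n$ labelled examples evades detection at error $\varepsilon$, then a learner without the stolen network reaches almost the same error from $O(Ln/\varepsilon)$ examples, up to an additive term. The bound does not depend on the width or the input dimension. In the limit of high accuracy, we obtain the sharp constant for any weight prior with a density, using a detector that correlates the key with one gradient. For a regular network with $d$ identifiable directions, an undetected theft then saves only an $O(1/\sqrt d)$ fraction of the data. We also prove that no watermark improves the order of this saving.

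## 1 Introduction

A watermark lets the owner of a DNN recognize a stolen copy. Ownership information has been placed in the weights (Uchida et al., 2017) and in the responses to secret inputs (Adi et al., 2018). However, a thief can change the network before using it, and fine-tuning or distillation removes many watermarks (Shafieinejad et al., 2021).

Tang et al. (2025) asked for a watermark with a theoretical guarantee against fine-tuning. They found frequency components of a convolutional filter that gradient descent leaves unchanged when the input feature is spatially constant. An invariant of this kind protects against one update rule, and the thief is free to use another.

No watermark stops every thief, because a thief with enough data can discard the stolen network and train a new one. The strongest possible guarantee is therefore that *a thief who removes the watermark and keeps the accuracy could have trained an equally accurate model without the theft.* The difficulty is that accurate models do not form a small ball around the stolen weights. They need not even share its architecture.

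In this study, we prove guarantees of this form, with cost measured in labelled examples. We make three contributions.

1. For any architecture with Gaussian weights and any notion of a useful model, we bound the information that survives an undetected theft. This yields a finite-sample reduction from training from scratch to watermark removal, independent of the number of parameters (Theorems 3.1 and 3.4).
2. At high accuracy, we give an explicit watermark for which the thief needs the same amount of data as an honest learner, to first order. Its detector uses only the outputs of the suspect model (Theorem 3.5).
3. We give attacks on all watermarks. They match the information bound for a thief without data, and the second-order term at high accuracy, up to constants (Proposition 3.2 and Theorem 3.6).

## 2 Related Work

Earlier guarantees for general networks restrict what the thief does to the weights. Tang et al. (2025) treated gradient descent, scaling and permutations. Bansal et al. (2022) and Ren et al. (2023) certified trigger sets within an $\ell_p$ ball of weights.

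The closest result is due to Christ et al. (2024). They added Gaussian noise to $D$ output biases and proved that removal needs a Euclidean change nearly $\sqrt D$ times larger than the watermark. They assumed that the thief's posterior is an isotropic Gaussian centered at the released biases, and they left attacks on the other weights as future work. For signals, Gaussian watermarks go back to Cox et al. (1997). Their limits under a distortion constraint were studied by Cohen and Lapidoth (2002) and Moulin and O'Sullivan (2003).

Adi et al. (2018) compared removal with retraining, but derived unremovability from an assumed persistent backdoor. Głuch et al. (2024) constructed a particular task with a watermark against fast adversaries. Cohen et al. (2016) watermarked pseudorandom functions using obfuscation, and noted that exactly learnable functions cannot be watermarked. Zhang et al. (2024) removed watermarks from generated outputs using quality and perturbation oracles. Our thief instead learns about quality from the prior and a finite sample.

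Our proofs build on several known ideas. The information bound combines the inequality of Borell (1985) with a duality argument in the style of Strassen (1965). Bogdanov and Mossel (2011) used noise stability in a related way, to limit the bits on which two correlated parties can agree. Our explicit detector is a preconditioned version of the gradient statistic that Block et al. (2025) used for generated text. Its analysis is related to tracing arguments in privacy (Dwork et al., 2015; Cai et al., 2023) and uses Le Cam's localization (van der Vaart, 1998).

To our knowledge, no earlier work bounds the data needed for removal by the data needed for learning, for general deep networks and unrestricted attacks.

## 3 Method

### 3.1 Preliminaries: watermark removal as a learning problem

**The owner.** The owner holds trained weights $x\in\mathbb R^D$, which define a network $f_x$. The task and the weights are random, and $\pi$ denotes the law of $x$. The owner draws an independent secret key $g$ and releases marked weights $y$, computed from $x$ and $g$.

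**The thief.** The thief receives $y$ and a sample $s$ of $n$ labelled examples from the task. The thief knows the architecture, the scheme and all prior distributions, including that of the inputs. The output $z$ is any randomized measurable function of $(y,s)$, and may be a model of any architecture. This covers every optimizer, scaling, permutations, pruning, overwriting, and distillation with unlimited unlabelled data.

**The detector.** The detector sees $(x,g,z)$ and may flag $z$. It has *level $\alpha$* if, for every fixed $x$ and $z$, it flags with probability at most $\alpha$ over the key and its own coins. Thus every model made independently of the key is protected, even one trained on the owner's data.

We write $Q(u)=\Pr[\mathcal N(0,1)\ge u]$. Throughout, $\alpha\le 0.02$ and $t=Q^{-1}(\alpha)$. Then $t\ge2$ and $\log(1/\alpha)\le t^2\le2\log(1/\alpha)$.

**Regression tasks.** From Section 3.3 on, an example is a pair $(a,b)$. The input $a$ has law $\mu$ on a Euclidean space, and $b=f^*(a)+\mathcal N(0,1)$. Both $f^*$ and all $f_x$ take values in $[-1,1]$. The error of $z$ is $\|z-f^*\|^2$, where $\|\cdot\|$ is the norm of $L^2(\mu)$. Euclidean norms are written $|\cdot|$.

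Some assumption on the prior is necessary. Suppose the possible functions $f_x$ form a finite, well-separated set. Then the thief can round any accurate copy back to $f_x$, which is flagged with probability at most $\alpha$.

### 3.2 The information that survives an undetected theft

Let $x\sim\mathcal N(0,I_D)$ and $0<r<1$. We embed the watermark by

$$
y=rx+\sqrt{1-r^2}\,g,\qquad g\sim\mathcal N(0,I_D). \tag{1}
$$

The marked weights have the same law as the unmarked ones.

In this subsection, the task is arbitrary. The examples $s_1,\dots,s_n$ are drawn independently from a random density $p^*$, which may depend on $x$ in any way. Each weight vector $y$ defines a density $p_y$ on examples. The quantity

$$
\Lambda=\sum_{i=1}^n\log\frac{p^*(s_i)}{p_y(s_i)}
$$

measures how well the thief's data distinguish the task from the released network.

The suspect models form a countable set, such as all finite programs. Each $z$ has an arbitrary measurable set $B_z\subseteq\mathbb R^D$, and we call $z$ *useful* when $x\in B_z$.

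**Theorem 3.1** (**The value of an undetected theft**, proven in Appendix A.1). *Let $0<\beta<1$ and $\ell\ge0$ satisfy $\Pr[\Lambda>\ell]\le\beta$, and put*

$$
k=\frac{4}{1-r}\Big(\log\frac1{\alpha\beta}+\ell\Big).
$$

*There are a level-$\alpha$ detector for (1) and a fixed list of at most $e^k$ models such that, for every thief,*

$$
\Pr[\,z\text{ is useful and not flagged, and no model on the list is useful}\,]\le2\beta. \tag{2}
$$

The list does not depend on $x$, the key or the thief. Hence $k$ nats of advice can replace both the stolen network and the thief's data, however large $D$ is. The embedding does not depend on the sets $B_z$, so the owner may choose the notion of usefulness after the release.

**Proposition 3.2** (**Optimality of the list size**, proven in Appendix A.2). *Let $n=0$ and $0.999\le r<1$. For all large $D$, there are sets $B_z$ and a thief with the following property. Take any level-$\alpha$ scheme with $\Pr[|y-x|^2\le4(1-r)D]\ge0.99$, and any list of at most $\exp\frac{\log(1/\alpha)}{256(1-r)}$ models. Then the event in (2) has probability at least $1/2$.*

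### 3.3 Reducing training from scratch to watermark removal

We say that an architecture has *sensitivity* $L\ge1$ if the embedding (1) satisfies $\mathbb E\|f_y-f_x\|^2\le2L(1-r)$ for all $r$.

A *standard ReLU network* has inputs with $\mathbb E a_i^2\le1$. Each hidden neuron computes $\mathrm{ReLU}(\sqrt{2/m}\,\langle w,h\rangle)$. Here $h$ lists $m$ neurons of the preceding layer, or padding zeros, and $w$ lists $m$ distinct weights of the current layer. Weights may be shared within a layer, so convolutions are included. The last layer computes $\langle w,h\rangle/\sqrt m$, clipped to $[-1,1]$.

**Lemma 3.3** (**Sensitivity of deep networks**, proven in Appendix A.3). *A standard ReLU network with $L$ layers has sensitivity $L$. So does any architecture that is locally Lipschitz in $x$ and satisfies $\mathbb E|\nabla_xf_x(a)|^2\le L$.*

**Theorem 3.4** (**Removal implies learning from scratch**, proven in Appendix A.4). *Let $\varepsilon,\eta,\beta\in(0,1)$ and $0<\varepsilon_0\le\beta\eta^2\varepsilon/400$. Suppose that the architecture has sensitivity $L$, that $x\sim\mathcal N(0,I_D)$, and that $\mathbb E\|f_x-f^*\|^2\le\varepsilon_0$. Use (1) with $r=1-\varepsilon_0/(2L)$, so that $\mathbb E\|f_y-f_x\|^2\le\varepsilon_0$.*

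*For every $n$, there are a level-$\alpha$ detector and a learner $\hat z$ that sees only*

$$
N\le\frac{CL}{\beta\eta^2\varepsilon}\Big(n+\frac{\log(1/\alpha)}{\varepsilon_0}\Big) \tag{3}
$$

*labelled examples, where $C$ is a universal constant, such that every thief with $n$ examples satisfies*

$$
\Pr\big[z\text{ is not flagged and }\|z-f^*\|^2\le\varepsilon\big]\le\Pr\big[\|\hat z-f^*\|^2\le(1+\eta)\varepsilon\big]+4\beta .
$$

**Trained networks.** The Gaussian assumption concerns the marginal law of $x$, and it allows training. Suppose $f^*$ is a network with Gaussian weights, and the owner samples $x$ from the posterior given the owner's data. Then $x$ is exactly $\mathcal N(0,I_D)$, and $\mathbb E\|f_x-f^*\|^2$ is twice the owner's Bayes risk.

Bound (3) contains neither the width nor the input dimension. For fixed depth, accuracies and error probabilities, removal thus needs a constant fraction of the data needed to learn to error $(1+\eta)\varepsilon$, minus a constant.

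### 3.4 Detecting the watermark with one gradient

The detector above comes from duality, and (3) loses a factor $L/\varepsilon$. Both drawbacks disappear at high accuracy.

From now on, $\pi$ is any law with a density. As in Christ et al. (2024), the owner's network defines the task, so $f^*=f_x$. We assume that $x\mapsto f_x\in L^2(\mu)$ is locally Lipschitz, which holds for ReLU networks on bounded inputs.

By Rademacher's theorem, this map has a derivative $J(x)$ almost everywhere; we set $J=0$ elsewhere. The Fisher matrix is $F(x)=J(x)^\top J(x)$. Its rank $d(x)$ counts the directions that change the function. Let $P(x)$ be the orthogonal projection onto its kernel, and put $A(x)=(F(x)+P(x))^{-1/2}$.

**Embedding and detection.** With $g\sim\mathcal N(0,I_D)$, we use

$$
y=x+\sigma A(x)g,\qquad v=A(x)J(x)^\top(z-f_x),\qquad\text{flag }z\iff\langle v,g\rangle>t|v|. \tag{4}
$$

The vector $J(x)^\top(z-f_x)$ is the negative gradient of the distillation loss $\frac12\|z-f_x\|^2$ at the owner's weights. It depends only on the outputs of $z$. For fixed $x$ and $z$, the vector $v$ is fixed, so the detector has level $\alpha$.

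**Theorem 3.5** (**The sharp cost of removal**, proven in Appendix A.5). *Fix $\kappa\in(0,1]$ and let $\sigma^2=\kappa/n$. For almost every $x$, the distortion $n\|f_y-f_x\|^2$ converges in law to $\kappa\chi^2_{d(x)}$. For every sequence of thieves with $n$ examples,*

$$
\limsup_{n\to\infty}\ \Pr\Big[z\text{ is not flagged and }\sqrt n\,\|z-f_x\|\le\sqrt{d(x)}-\frac{7t}{\sqrt\kappa}\Big]\le3\alpha .
$$

The error of an honest learner is about $d/n$, as we show next. So $\kappa$ is the cost of the watermark relative to that error.

### 3.5 Verifying the optimality of the watermark

We call the network *regular of dimension $d$* if $x\mapsto f_x$ is $C^1$ with rank $d$ on an open set of $\pi$-probability one. Every real-analytic map $x\mapsto f_x$ is regular.

**Theorem 3.6** (**Matching learner and attack**, proven in Appendix A.6). *Let the network be regular of dimension $d$. The following hold for all large $n$.*

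*(i) A learner with $n$ examples and no stolen network achieves $\sqrt n\,\|\hat z-f_x\|\le\sqrt d+4$ with probability at least $0.98$.*

*(ii) Let $t^2/d\le\kappa\le1$. Consider any level-$\alpha$ scheme whose released model $\tilde f$ satisfies $n\|\tilde f-f_x\|^2\le4\kappa d$ with probability at least $3/4$. One thief with $n$ examples, the same for all such schemes, is not flagged and achieves*

$$
\sqrt n\,\|z-f_x\|\le\sqrt d+4-\frac{t}{16\sqrt\kappa}
$$

*with probability at least $1/2$.*

Scheme (4) satisfies the hypothesis of (ii). In this range, once $t/\sqrt\kappa$ exceeds a constant, the optimal watermark therefore holds an undetected thief to

$$
\sqrt{n\cdot\text{error}}=\sqrt d-\Theta\Big(\sqrt{\log(1/\alpha)/\kappa}\Big).
$$

The thief and the honest learner both need about $d/\varepsilon$ examples, and the theft saves a fraction of order $\sqrt{\log(1/\alpha)/(\kappa d)}$. For $d=10^9$, $\kappa=0.01$ and $\alpha=10^{-9}$, the limiting saving is below $3\%$.

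## 4 Conclusion

We have proven that a watermark can resist all fine-tuning, overwriting and distillation by a thief with too little data to learn the task. The finite-sample guarantee is independent of the width. The high-accuracy guarantee has the exact leading constant and the optimal order of the second term.

The results have limits. They count labelled examples and do not bound the computation that a theft may save. They concern one released copy and no queries to the detector. The detector and learner in Theorem 3.4 are not claimed to be efficient, and we do not know whether its factor $L/\varepsilon$ is necessary. Theorems 3.5 and 3.6 fix the network and let $n\to\infty$.

## 5 Impact Statements

These results may support ownership claims with a controlled rate of false accusations. That control needs no assumption on the prior, but it requires the key to be fixed before the suspect model is seen.

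## A Proofs of the theoretical results

We begin with two lemmas. The first characterizes when a detector exists, and the second limits all detectors.

**Lemma A.1.** *Let $(x,y)$ have any joint law, and let $B$ be measurable. There is a measurable $\phi(x,y)\in[0,1]$ with*

$$
\mathbb E[\phi\mid x]\le\alpha\quad\text{and}\quad\mathbb E[\mathbf 1_B(x)(1-\phi)\mid y]\le\beta_0\quad\text{almost surely}
$$

*if and only if, for all measurable $S\subseteq B$ and $T$,*

$$
\Pr[x\in S,\ y\in T]\le\alpha\Pr[x\in S]+\beta_0\Pr[y\in T]. \tag{5}
$$

*Proof.* Necessity follows by splitting $\mathbf 1_S\mathbf 1_T$ into $\mathbf 1_S\mathbf 1_T\phi+\mathbf 1_S\mathbf 1_T(1-\phi)$.

For sufficiency, the pairs $(\mathbb E[\phi\mid x],\mathbb E[\mathbf 1_B(1-\phi)\mid y])$ form a convex, weakly compact subset of $L^2\times L^2$. Suppose it misses the closed convex set of pairs bounded above by $(\alpha,\beta_0)$. Strict separation gives $u(x),v(y)\in L^2$ with

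$$
\inf_\phi\mathbb E[u\phi+v\mathbf 1_B(1-\phi)]>\alpha\,\mathbb Eu+\beta_0\,\mathbb Ev .
$$

Here $u,v\ge0$, because the second set is unbounded below. The left side equals

$$
\mathbb E[\mathbf 1_B\min(u,v)]=\int_0^\infty\Pr[x\in B,\ u>c,\ v>c]\,dc .
$$

By (5), this is at most $\alpha\mathbb Eu+\beta_0\mathbb Ev$, a contradiction. ∎

**Lemma A.2.** *Fix $x$, a level-$\alpha$ detector, and a measurable map $\Psi$ from vectors to models. Let $G\sim\mathcal N(0,\Sigma)$ be independent of the key, with $\Sigma\succ0$, and let $w$ be a function of the key. Then*

$$
\Pr\big[\Psi(G+w)\text{ is flagged and }|\Sigma^{-1/2}w|\le t/2\big]\le Q(t/2)<0.16 .
$$

*Proof.* Let $\alpha_g$ be the probability, given the key, that $\Psi(G)$ is flagged. Then $\mathbb E\alpha_g\le\alpha$. By the Neyman–Pearson lemma, the displayed event has conditional probability at most $Q(Q^{-1}(\alpha_g)-t/2)$. This is a concave increasing function of $\alpha_g$, so Jensen's inequality applies. ∎

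### A.1 Proof of Theorem 3.1

Put

$$
\beta_0=\beta e^{-\ell},\quad t'=\sqrt{2\log(1/\beta_0)},\quad c=\sqrt{1-r^2},\quad\tau=\frac{t+t'}c,\quad\delta=Q(\tau).
$$

Since $\tau\ge2$, we have $\log(1/\delta)\le\tau^2\le2(t^2+t'^2)/(1-r)\le k$.

**The list.** Start with the empty list. While some $B_z$ contains Gaussian mass more than $\delta$ that is not covered by the sets of listed models, add that $z$. This stops after fewer than $1/\delta\le e^k$ steps. Let $B'_z$ be the uncovered part of $B_z$. Every $B'_z$ has mass at most $\delta$. The event in (2) is

$$
\mathcal E=\{x\in B'_z\text{ and }z\text{ is not flagged}\}.
$$

**The detector.** We verify (5) for $B'_z$. Let $S\subseteq B'_z$ and $T$ have Gaussian masses $Q(u_1)$ and $Q(u_2)$, so that $u_1\ge\tau$. Let $X,Y$ be standard normal variables with correlation $r$. The inequality of Borell (1985) states that parallel half-spaces maximize the joint probability:

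$$
\Pr[x\in S,\ y\in T]\le\Pr[X\ge u_1,\ Y\ge u_2].
$$

The variable $G_1=(Y-rX)/c$ is standard normal and independent of $X$. Likewise, $G_2=(X-rY)/c$ is standard normal and independent of $Y$. Since $rG_1+G_2=cX$, the event $X\ge\tau$ forces $G_1\ge t$ or $G_2\ge t'$. Therefore

$$
\begin{aligned}
\Pr[X\ge u_1,Y\ge u_2]&\le\Pr[X\ge u_1,G_1\ge t]+\Pr[Y\ge u_2,G_2\ge t']\\
&\le\alpha Q(u_1)+\beta_0Q(u_2).
\end{aligned}
$$

Lemma A.1 now gives a function $\phi_z$ for each $z$. We set $\phi_z=0$ on the null set of $x$ where its mean over the key exceeds $\alpha$. The detector flags $z$ with probability $\phi_z(x,y)$, and it has level $\alpha$.

**The data.** Let $\Pr'$ be the experiment in which $s$ is drawn from $p_y$ in place of $p^*$. Under $\Pr'$, the thief's output is independent of $x$ given $y$. Hence

$$
\Pr{}'[\mathcal E]=\sum_z\mathbb E\Big[\Pr{}'[z\mid y]\ \mathbb E\big[\mathbf 1_{B'_z}(x)(1-\phi_z)\mid y\big]\Big]\le\beta_0 .
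$$

The likelihood ratio between the two experiments is $e^\Lambda$. Thus

$$
\Pr[\mathcal E]\le\Pr[\Lambda>\ell]+e^\ell\Pr{}'[\mathcal E]\le2\beta.\qquad∎
$$

### A.2 Proof of Proposition 3.2

Let $\tau=t/(8\sqrt{1-r})$, so $\tau>7$. The models are the rational vectors $z\in\mathbb Q^D$, with $B_z=\{x:\langle z,x\rangle>\tau|z|\}$. The list has at most $e^{\tau^2/4}$ members, so it contains a useful model with probability at most $e^{\tau^2/4}Q(\tau)<0.01$.

The thief draws $G\sim\mathcal N(0,I_D)$ and sets $\lambda=2\tau/\sqrt D$. The output is $\lambda y+G$, with coordinates rounded to multiples of $1/D$. Given $x$, this is a fixed function of $G+\lambda(y-x)$.

On the event $|y-x|^2\le4(1-r)D$, we have $|\lambda(y-x)|\le t/2$. By Lemma A.2, this event and a flag occur together with probability below $0.16$.

On the same event, outside a set of probability $o(1)$ as $D\to\infty$, we have $\langle y,x\rangle\ge0.9D$, and both $|x|$ and $|z|$ are $(1+o(1))\sqrt D$. Hence

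$$
\frac{\langle z,x\rangle}{|z|}\ge1.8\tau+\frac{\langle G,x\rangle}{|x|}-o_P(1).
$$

The middle term is standard normal. So, for large $D$, usefulness fails on this event with probability below $0.01$. All failure probabilities together are below $1/2$. ∎

### A.3 Proof of Lemma 3.3

Primes denote values under the weights $y$. We show by induction that every neuron $h$ in layer $j$ satisfies $\mathbb Eh^2=\mathbb Eh'^2\le1$ and $\mathbb E(h-h')^2\le2j(1-r)$. This holds for the inputs, with $j=0$.

A pre-activation $u=\sqrt{2/m}\langle w,h\rangle$ in layer $j$ has $\mathbb Eu^2\le2$ and

$$
\mathbb E(u-u')^2=\frac2m\,\mathbb E\big[|h-h'|^2+2(1-r)\langle h,h'\rangle\big]\le4j(1-r).
$$

The pair $(u,u')$ has the same law as $(-u,-u')$. Also, the positive and negative parts satisfy $(u_+-u'_+)^2+(u_--u'_-)^2\le(u-u')^2$. Hence the ReLU halves both bounds. The last layer has no factor $2$, and clipping does not increase distances. This proves the first claim.

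For the second claim, fix $a$. Let $W_j$ be the squared norm of the degree-$j$ Hermite component of $x\mapsto f_x(a)$. Then

$$
\mathbb E(f_x(a)-f_y(a))^2=2\sum_j(1-r^j)W_j\le2(1-r)\sum_jjW_j=2(1-r)\,\mathbb E|\nabla_xf_x(a)|^2 .
$$

Averaging over $a$ completes the proof. ∎

### A.4 Proof of Theorem 3.4

**Applying Theorem 3.1.** Fix a countable $L^2(\mu)$-dense family of $[-1,1]$-valued functions. The detector clips the suspect model and replaces it by the first member of this family within distance $\eta\sqrt\varepsilon/20$. For members $z$ of the family, define

$$
B_z=\{x:\|z-f_x\|\le(1+\eta/10)\sqrt\varepsilon\}.
$$

Let $p_y$ be the law of an example with regression function $f_y$. Then $\mathbb E\Lambda=\frac n2\mathbb E\|f^*-f_y\|^2\le2n\varepsilon_0$. The negative part of $\Lambda$ has mean at most $\mathbb Ee^{-\Lambda}\le1$. By Markov's inequality, $\ell=(2n\varepsilon_0+1)/\beta$ is admissible. Theorem 3.1 gives a detector and a list with

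$$
\log\frac1\beta\le k\le\frac{16L}\beta\Big(n+\frac{\log(1/\alpha)}{\varepsilon_0}\Big).
$$

Markov's inequality also gives $\|f_x-f^*\|\le\eta\sqrt\varepsilon/20$, except with probability $\beta$. In that case, a suspect model of error at most $\varepsilon$ is rounded to a useful model. Moreover, every useful model has error at most $(1+3\eta/20)^2\varepsilon\le\varepsilon'$, where $\eta'=\eta/3$ and $\varepsilon'=(1+\eta')\varepsilon$.

Thus, outside an event of probability $3\beta$, success of the thief implies that the list contains a model of error at most $\varepsilon'$.

**The learner.** The learner returns the listed model with the smallest squared loss on $N$ fresh examples, or zero if the list is empty. Fix $f^*$. Let $z_1$ have error at most $\varepsilon'$, and let $z_2$ have error above $(1+\eta')\varepsilon'$. For one example, put

$$
e_j=z_j(a)-f^*(a),\qquad W=(z_2(a)-b)^2-(z_1(a)-b)^2,\qquad\lambda=\eta'/58 .
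$$

Averaging over the label noise gives $\mathbb E[e^{-\lambda W}\mid a]\le e^U$, where

$$
U=-\lambda(1-4\lambda)e_2^2+\lambda(1+4\lambda)e_1^2 .
$$

Since $e_j^2\le4$, we have $|U|\le1$ and $U^2\le4\lambda^2e_2^2+9\lambda^2e_1^2$. The bound $e^U\le1+U+U^2$ then yields

$$
\mathbb Ee^{-\lambda W}\le1-\lambda\varepsilon'(\eta'-29\lambda)\le\exp(-\eta^2\varepsilon/1044).
$$

So $z_2$ beats or ties $z_1$ with probability at most $\exp(-N\eta^2\varepsilon/1044)$. Take $N=\lceil2088k/(\eta^2\varepsilon)\rceil$, which satisfies (3). By a union bound, some such $z_2$ is selected with probability at most $e^{-k}\le\beta$. Finally, $(1+\eta')\varepsilon'\le(1+\eta)\varepsilon$. ∎

### A.5 Proof of Theorem 3.5

The map $U(x)=J(x)A(x)$ is an isometry on $(\ker F(x))^\perp$ and vanishes on $\ker F(x)$. At a point of differentiability, $\sqrt n(f_y-f_x)\to\sqrt\kappa\,U(x)g$. This gives the law of the distortion.

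**Step 1: the Gaussian problem.** Let $\zeta,\gamma$ be independent standard Gaussian vectors in dimension $d$, where $\sqrt d\ge7t/\sqrt\kappa$. Let $Z$ depend only on $\zeta+\sqrt\kappa\gamma$ and on independent randomness. We claim that

$$
\Pr\Big[|Z-\zeta|\le\sqrt d-\frac{7t}{\sqrt\kappa}+0.1,\ \ \langle Z-\zeta,\gamma\rangle\le t|Z-\zeta|+0.1\Big]\le3\alpha. \tag{6}
$$

The vector $\sqrt\kappa\zeta-\gamma$ has covariance $(1+\kappa)I$ and is independent of $\zeta+\sqrt\kappa\gamma$, hence of $Z$. Therefore each of the following fails with probability at most $\alpha$:

$$
\langle Z,\sqrt\kappa\zeta-\gamma\rangle\le\sqrt2\,t|Z|,\qquad\langle\zeta,\gamma\rangle\le t|\zeta|,\qquad|\zeta|\ge\sqrt d-2t .
$$

The last bound uses Gaussian concentration about the median of $|\zeta|$, which is at least $\sqrt d-1$.

Suppose these three bounds and the event in (6) all hold. Then $|Z-\zeta|\le|\zeta|$, $|Z|\le2|\zeta|$ and $|\zeta|\ge5$. It follows that

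$$
\sqrt\kappa\langle Z,\zeta\rangle\le\sqrt2\,t|Z|+\langle Z-\zeta,\gamma\rangle+\langle\zeta,\gamma\rangle\le(2\sqrt2+2)t|\zeta|+0.1\le4.85\,t|\zeta| .
$$

Consequently,

$$
|Z-\zeta|\ge|\zeta|-\frac{\langle Z,\zeta\rangle}{|\zeta|}\ge\sqrt d-\frac{6.85\,t}{\sqrt\kappa}.
$$

This contradicts the first condition in (6), which proves the claim.

**Step 2: localization.** Fix $T>0$. Draw $x_0\sim\pi$ and $h\sim\mathcal N(0,T^2I_D)$ independently, and put $x=x_0+h/\sqrt n$. Translation is continuous in $L^1$, so the law of $x$ tends to $\pi$ in total variation. It suffices to prove the theorem for this $x$.

A subscript $0$ denotes evaluation at $x_0$. By Lusin's theorem, $(J,A,d)$ is continuous on compact sets of $\pi$-probability arbitrarily close to one. Both $x$ and $x_0$ lie in such a set with high probability. Hence $(J,A,d)(x)\to(J_0,A_0,d_0)$ in probability.

Put $g'=A_0^{-1}A(x)g$. Then $g'-g\to0$ in probability, and

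$$
y=x_0+(h+\sqrt\kappa A_0g')/\sqrt n. \tag{7}
$$

**Step 3: Gaussian approximation.** Let $V=(\ker F_0)^\perp$. We change the law of $(x_0,h,s,g')$ three times and bound each change in total variation.

(a) Make $g'$ an independent standard Gaussian vector. Given $(x_0,h,s)$, it is already centered Gaussian, with covariance tending to $I$ in probability. The cost is $o(1)$.

(b) Generate the labels from $f_{x_0}+J_0h/\sqrt n$. Given $(x_0,h)$, the Kullback–Leibler divergence between the two laws of $s$ is
$$\tfrac n2\|f_x-f_{x_0}-J_0h/\sqrt n\|^2,$$
which tends to zero almost surely. By Pinsker's inequality and dominated convergence, the cost is $o(1)$.

(c) The data now follow a linear regression model. Given $(x_0,s)$, the vector $h$ is exactly Gaussian. Its mean is some $m=m(x_0,s)$, and its covariance is $(\hat F+T^{-2}I)^{-1}$, where $\hat F$ is the empirical Gram matrix of the columns of $J_0$. By the law of large numbers, $\hat F\to F_0$. Replace this covariance by the matrix equal to $F_0^{-1}$ on $V$ and to $T^2I$ on $V^\perp$. The limiting covariance already agrees with this matrix on $V^\perp$, and tends to it on $V$ as $T\to\infty$. So the cost is at most $\omega(T)+o(1)$, where $\omega(T)\to0$ by dominated convergence.

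Define three vectors in $V$:

$$
\zeta=F_0^{1/2}(h-m),\qquad\gamma=(I-P_0)g',\qquad Z=\sqrt n\,U_0^\top(z-f_{x_0})-F_0^{1/2}m .
$$

Under the final law, condition on $x_0$, $s$, $P_0h$ and $P_0g'$. Then $\zeta$ and $\gamma$ are independent standard Gaussian vectors in $V$. By (7), $y$ depends on them only through $\zeta+\sqrt\kappa\gamma$. Thus (6) applies with $d=d_0$ whenever $\sqrt{d_0}\ge7t/\sqrt\kappa$.

**Step 4: conclusion.** Return to the law of Step 2, keeping the same formulas for $m,\zeta,\gamma,Z$. On the event in the theorem, $\sqrt n\|z-f_x\|\le\sqrt D$. Since $U_0^\top J_0=F_0^{1/2}$, on that event we have

$$
\sqrt n\,v=Z-\zeta+o_P(1),\qquad\sqrt n\langle v,g\rangle=\langle Z-\zeta,\gamma\rangle+o_P(1).
$$

Also $|v|\le\|z-f_x\|$, and $d(x)=d_0$ with probability tending to one. Up to probability $o(1)$, the event in the theorem therefore implies both $\sqrt{d_0}\ge7t/\sqrt\kappa$ and the event in (6). Its probability is at most $3\alpha+\omega(T)+o(1)$. Let $n\to\infty$ and then $T\to\infty$. ∎

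### A.6 Proof of Theorem 3.6

Fix $0<\eta\le0.001$, sufficiently small in terms of $d$.

**Charts.** Let $x_1$ lie in the open set of regularity. Let $e=(e_1,\dots,e_d)$ be an orthonormal basis of the range of $J(x_1)$, and put $\Pi f=(\langle f,e_i\rangle)_{i\le d}$.

Near $x_1$, the map $x\mapsto\Pi f_x$ is a submersion, and $\ker\Pi J=\ker J$ by the rank assumption. Hence locally $f_x=\psi(\Pi f_x)$, for a $C^1$ map $\psi$ on an open ball of $\mathbb R^d$. Its derivative at $\Pi f_{x_1}$ is an isometry, so after shrinking the ball, $\psi$ is $(1+\eta)$-Lipschitz. By boundedness and dominated convergence, we may also assume that every $f$ in its image satisfies

$$
\mathbb E\big[(f(a)-f_{x_1}(a))^2\,|e(a)|^2\big]\le\eta .
$$

Finitely many such images contain $f_x$ with probability at least $1-\eta$. By inner regularity, they have pairwise disjoint compact subsets $K_j$ whose union contains $f_x$ with probability at least $1-2\eta$. These sets are at positive distance from each other. Least squares over a fine finite net of their union therefore identifies the correct $j$ with probability tending to one.

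Below, we fix $x$ with $f_x\in K_j$ and work in that chart. The $o(1)$ terms are uniform over the scheme and the key, and we average them over $x$ by dominated convergence.

**Estimation.** Let $\theta=\Pi f_x$ and

$$
\hat\theta=\Pi f_{x_1}+\frac1n\sum_{i=1}^n\big(b_i-f_{x_1}(a_i)\big)e(a_i).
$$

Then $\sqrt n(\hat\theta-\theta)$ is a sum of two terms. The first depends only on the inputs, and converges in law to a centered Gaussian with covariance at most $\eta I$. Given the inputs, the second is centered Gaussian, with covariance tending to $I$. Convolution with a nondegenerate Gaussian turns weak convergence into convergence in total variation. So $\sqrt n(\hat\theta-\theta)$ converges in total variation to $\zeta\sim\mathcal N(0,\Sigma)$, where $I\preceq\Sigma\preceq(1+\eta)I$.

**The output.** The learner uses $\lambda=0$, and the thief uses $\lambda=t/(8\sqrt{\kappa d})\le1/8$. Both output

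$$
\psi\big((1-\lambda)\hat\theta+\lambda\Pi\tilde f\big),
$$

with $\psi$ extended by zero outside its ball. Put $w=\sqrt n\,\Pi(\tilde f-f_x)$. Up to $o(1)$ in total variation, the output is $\psi(\theta+W/\sqrt n)$, where $W=(1-\lambda)\zeta+\lambda w$ and $\zeta$ is independent of the key.

For the thief, consider a key that satisfies the distortion bound, so $|w|\le2\sqrt{\kappa d}$. Then $\lambda^2|w|^2\le\lambda d/2$, which also holds trivially for the learner. In both cases,

$$
\mathbb E|W|^2\le(1+\eta)\,d\big[(1-\lambda)^2+\lambda/2\big]\le(1+\eta)\,d\,(1-\lambda/2)^2 .
$$

By Gaussian concentration, except with probability $e^{-9/2}+o(1)$, the output $z$ satisfies

$$
\sqrt n\,\|z-f_x\|\le(1+\eta)^{3/2}\big[(1-\lambda/2)\sqrt d+3\big]\le\sqrt d+4-\frac{\lambda\sqrt d}2 .
$$

Since $e^{-9/2}+2\eta<0.014$, the case $\lambda=0$ proves (i).

For (ii), note that $\lambda\sqrt d/2=t/(16\sqrt\kappa)$. The shift satisfies

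$$
\frac{|\Sigma^{-1/2}\lambda w|}{1-\lambda}\le\frac{2t}7<\frac t2 .
$$

By Lemma A.2, the distortion bound and a flag occur together with probability at most $0.16+o(1)$. The thief therefore succeeds with probability at least $0.75-0.16-0.014-o(1)$, which exceeds $1/2$ for large $n$. ∎
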